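# How Many Convex Subproblems Does Single-Facility Network Location Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hooker solved single-facility location problems with convex costs by cutting a network of $n$ nodes and $m$ arcs into $O(mn)$ treelike segments, on each of which the problem is convex. We ask how few convex subproblems, of any shape, can solve the problem within a factor $\alpha$. The subproblems must be chosen from the network alone and must work for all nondecreasing, positively homogeneous convex costs. For $n\le m\le n^2$ and fixed $\alpha$, the worst-case number is $\Theta(mn)$ if $\alpha=1$, $\Theta(m)$ if $1<\alpha<(\sqrt{17}-1)/2$, $\Theta(n)$ if $(\sqrt{17}-1)/2<\alpha<2$, and one if $\alpha\ge2$. If the subproblems must be location problems on spanning trees, the number is $\Theta(m)$ for $1<\alpha<\sqrt3$ and $\Theta(\sqrt{mn})$ for $\sqrt3<\alpha\le9/5$. The lower bounds already hold for the class of weighted 1-center costs.

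---

A convex function of distances need not be a convex function of location when the network has cycles. Hooker (1986) overcame this difficulty by replacing the location problem with a list of convex subproblems, posed on treelike segments or on shortest-path trees rooted at them. The list depends only on the network, so one list handles every convex nondecreasing cost. Its drawback is that it can have $m(n-1)$ entries.

One might hope for a much shorter list. A convex subproblem need not be confined to a segment or a tree, and one may be willing to accept a location whose cost is within a factor $\alpha$ of the optimum. This paper determines what these two freedoms are worth. Table I gives the answer, with

$$\beta=(\sqrt{17}-1)/2=1.5615\ldots$$

**Table I.** Worst-case number of subproblems ($n\le m\le n^2$; $\alpha$ is fixed in all rows but the first)

| Factor $\alpha$ | Any convex subproblems | Spanning trees |
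|---|---|---|
| $1+\varepsilon$, $\ 0\le\varepsilon\le1/2$ | $\Theta(m\min\{n,1/\varepsilon\})$ | $\Theta(m\min\{n,1/\varepsilon\})$ |
| $1<\alpha<\beta$ | $\Theta(m)$ | $\Theta(m)$ |
| $\beta<\alpha<\sqrt3$ | $\Theta(n)$ | $\Theta(m)$ |
| $\sqrt3<\alpha\le9/5$ | $\Theta(n)$ | $\Theta(\sqrt{mn})$ |
| $9/5<\alpha<2$ | $\Theta(n)$ | $\Omega(n)$ and $O(\sqrt{mn})$ |
| $\alpha\ge2$ | $1$ | at most $n$ |

For exact solutions, then, no decomposition improves on treelike segments by more than a constant factor in the worst case. The number of arcs governs the answer up to the factor $\beta$ and plays no role beyond it. Spanning trees are optimal below $\beta$, but just above it they lose a factor of order $m/n$.

These results count subproblems and are not bounds on running time. They do not limit rules that discard subproblems after the cost function is known. We also leave open the threshold values themselves, $\alpha=\beta$ for general subproblems and $\alpha=\sqrt3$ for trees.

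Section 1 defines decompositions and discusses earlier work, and Section 2 collects the elementary upper bounds. Section 3 sorts the arcs into $O(n)$ "bundles." Section 4 proves that one convex subproblem suffices for a bundle when $\alpha>\beta$, and Section 5 covers a bundle with spanning trees. Sections 6 and 7 construct the worst-case networks and assemble the two main theorems.

## 1. The Problem and Earlier Work

Let $G$ be a connected network with positive arc lengths and node set $V$. A point of $G$ is a node or an interior point of an arc. Write $d$ for shortest-path distance and $\mathbf d(x)=(d(x,v))_{v\in V}$. The location problem is

$$z^*=\min_{x\in G}f(\mathbf d(x)).$$

Call $f$ *admissible* if it is convex, nondecreasing and positively homogeneous. Examples are the 1-median, 1-center, cent-dian and $L_p$ costs with nonnegative weights.

A vector $\xi\in R^V$ is *attainable* if $\xi\ge\mathbf d(y)$ for some $y\in G$. The location $y$ then costs at most $f(\xi)$. A *subproblem* is a closed convex set $C$ of attainable vectors, and solving it means minimizing $f$ over $C$.

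Both of Hooker's kinds of subproblem have this form. On a treelike segment $S$ the map $\mathbf d$ is affine, so $\mathbf d(S)$ is a subproblem. On a spanning tree $T$, with distance $d^T$, each $d^T(\cdot,v)$ is convex along every path (Dearing, Francis and Lowe 1976). Hence

$$\{\xi:\ \xi\ge\mathbf d^T(y)\text{ for some }y\in T\}$$

is a subproblem, which we identify with $T$. We likewise identify a point $y$ with $\{\mathbf d(y)\}$.

Given $\alpha\ge1$, a subproblem *serves* $x$ if it contains a vector $\xi\le\alpha\mathbf d(x)$. An *$\alpha$-decomposition* is a finite family of subproblems that together serve every point of $G$. This is exactly what an approximation guarantee requires.

**Lemma 1.** *For a finite family of subproblems with union $X$, the following are equivalent:*

*(i) the family is an $\alpha$-decomposition;*

*(ii) $\inf_Xf\le\alpha z^*$ for every admissible $f$;*

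*(iii) $\inf_Xf\le\alpha z^*$ for every $f(\xi)=\max_v\omega_v\xi_v$ with positive weights $\omega_v$.*

**Proof.** Serving an optimal point gives (ii) from (i), and (iii) is a special case of (ii). Assume (iii), and let $x$ not be a node. With $\omega_v=1/d(x,v)$ we have $z^*\le1$. The infimum is attained, so some $\xi\in X$ satisfies $\xi\le\alpha\mathbf d(x)$. By compactness the set of served points is closed, so the nodes are served too. ∎

Let $\kappa(n,m,\alpha)$ be the least $k$ such that every network with at most $n$ nodes and at most $m$ arcs has an $\alpha$-decomposition with at most $k$ members. Define $\tau(n,m,\alpha)$ in the same way, allowing only spanning trees. Thus $\kappa\le\tau$. We assume $n\le m\le n^2$ throughout.

The closest earlier work is Hooker (1986), which gives the upper bound $m(n-1)$ for $\alpha=1$. That paper also exhibits a network with $m(n-1)$ treelike segments, but counting segments does not bound other decompositions. Hooker (1989) extended the method to several facilities, and Hooker, Garfinkel and Chen (1991) studied finite candidate sets for particular costs. Beyond the elementary facts in Section 2, we know of no earlier bounds on $\kappa$.

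Our lower bounds use the standard principle that a convex set contains the averages of its points. Lubin, Zadik and Vielma (2017) use a version of it, their midpoint lemma, to bound the number of integer variables in mixed-integer convex formulations.

The quantity $\tau$ is related to Ramsey tree covers, in which every node has a tree that approximates its distances to all other nodes (Mendel and Naor 2007; Abraham et al. 2020; Bartal, Fandina and Neiman 2022). In that setting $n$ trees always give exact distances. Here the interior points of arcs must also be served, and more than $n$ trees can be necessary.

## 2. Elementary Decompositions

The following bounds are known or routine. Part (c) uses the separation inequalities of Francis, Lowe and Ratliff (1978) with the usual rounding for weighted center problems (see Plesník 1987).

**Lemma 2.** *Every network has*

*(a) a 1-decomposition into at most $m(n-1)$ spanning trees;*

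*(b) for $0<\varepsilon\le1$, a $(1+\varepsilon)$-decomposition into $O(m/\varepsilon)$ spanning trees;*

*(c) a 2-decomposition with one member, and another consisting of at most $n$ spanning trees.*

**Proof.** (a) Each arc is the union of at most $n-1$ treelike segments (Hooker 1986, Corollary 2). Within a segment $S$, each node is reached by shortest paths through a fixed end of the arc. If both ends are used, a shortest-path tree grown from an interior point of $S$ is a spanning tree of $G$, and $\mathbf d^T=\mathbf d$ on $S$. If only the end $a$ is used, then $\mathbf d(a)\le\mathbf d(x)$ on $S$, and we take a shortest-path tree rooted at $a$. In particular, a point used as a subproblem can always be replaced by a spanning tree.

(b) Cut each arc into $\lceil2/\varepsilon\rceil$ equal parts. Given $x$ on an arc of length $b$, move it toward the nearer end until it meets a division point. Routes through the nearer end get no longer. Routes through the other end have length at least $b/2$ and grow by at most $\varepsilon b/2$. So the division points serve all of $G$.

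(c) Let $C=\{\xi:\xi_u+\xi_v\ge2d(u,v)\text{ for all }u,v\in V\}$. It contains $2\mathbf d(x)$ for every $x$. If $\xi\in C$ and $\xi_u$ is its least coordinate, then $\mathbf d(u)\le\xi$. Thus $C$ is a subproblem serving every point, and every point is also served by a node. ∎

## 3. Bundles of Arcs

Both of our main upper bounds begin by grouping points that lie at nearly the same distance from nearly the same node. Fix $3/2\le\alpha<2$ and $0<\eta\le1/10$. Call a point *hard* if no node serves it. The other points need only $n$ subproblems, which may be spanning trees.

A hard point $x$ is interior to an arc, say of length $b$. Direct the arc from its *tail* $a$ to its *head* $a'$ so that the length $t$ from $a$ to $x$ is at most $b/2$. For every node $c$,

$$d(x,c)=\min\{t+d(a,c),\ b-t+d(a',c)\}.$$

If $d(a,a')\le\alpha(b-t)$, then $a$ would serve $x$. Therefore $b\ge d(a,a')>3(b-t)/2$, which gives

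$$3t/2<d(a,a')\le b<3t.\tag{1}$$

List the nodes in farthest-first order (Gonzalez 1985), so that each is as far as possible from the set of its predecessors. Let $\ell(v)$ be that distance, with $\ell=\infty$ for the first node, and put $V_r=\{v:\ell(v)>r\}$. Distinct members of $V_r$ are more than $r$ apart, and every node is within $r$ of $V_r$.

Give the hard point $x$ a *label* $(u,s)$ as follows. The *scale* $s$ is the integer power of $1-\eta$ for which

$$(1-\eta)^2s<t\le(1-\eta)s,$$

and $u$ is the first member of $V_{\eta s}$ within $\eta s$ of the tail $a$. The *bundle* $E(u,s)$ is the set of directed arcs that carry a hard point with label $(u,s)$.

For $e\in E(u,s)$, let $w_e$ be the point of $e$ at length $2(1-\eta)^2s$ from its tail. This length is less than $2t\le b$. Define $g_e\in R^V$ by

$$g_e(c)=s+\min\{d(u,c),\,d(w_e,c)\}.$$

Both $w_e$ and $g_e$ depend on the bundle, which will be clear from context.

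**Lemma 3.** *Let $x$ be a hard point on $e$ with label $(u,s)$.*

*(a) The tail of $e$ is within $\eta s$ of $u$, its head is more than $s$ from $u$, and $d(u,w_e)\le2s$.*

*(b) $(1-3\eta)g_e\le\mathbf d(x)$.*

*Moreover, there are $O(n\eta^{-1}\log\eta^{-1})$ nonempty bundles, and their sizes sum to $O(m/\eta)$.*

**Proof.** By (1), $d(u,a')>\frac32(1-\eta)^2s-\eta s>s$. Also $d(u,w_e)\le\eta s+2(1-\eta)^2s\le2s$. This proves (a).

A path from $x$ to a node $c$ that starts toward the tail has length at least

$$t-\eta s+d(u,c)\ge(1-3\eta)s+d(u,c).$$

A path that starts toward the head passes $w_e$ after a length of at least $2(1-\eta)^2s-(1-\eta)s\ge(1-3\eta)s$. This proves (b).

We count labels by a charging argument of the kind used for hierarchical nets (Har-Peled and Mendel 2006). Given a label $(u,s)$ that occurs, choose $u'\in V_{\eta s}$ within $\eta s$ of the head of an arc in its bundle. Then $u'\ne u$ by (a), and $d(u,u')\le3t+2\eta s\le3s$ by (1). If $u\in V_{6s}$, then $u'\notin V_{6s}$, and no other member of $V_{6s}$ is within $3s$ of $u'$. So at most $2|V_{\eta s}\setminus V_{6s}|$ labels have scale $s$. A node $v$ belongs to this difference only if $\eta s<\ell(v)\le6s$, which holds for $O(\eta^{-1}\log\eta^{-1})$ scales.

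Finally, the hard points on a directed arc have $b/3<t\le b/2$. They therefore have $O(1/\eta)$ scales, and the scale and the tail determine $u$. ∎

## 4. One Subproblem per Bundle

We now show that $\beta$ times any average of the vectors $g_e$ in a bundle is attainable. It is convenient to write averages as expectations.

**Lemma 4.** *Let $u\in G$, and let $w$ be a random point of $G$ with finitely many values, all satisfying $\beta\le d(u,w)\le2$. Then there is a point $y\in G$ such that, for every node $c$,*

$$d(y,c)\le\beta\bigl(1+\mathbb E\min\{d(u,c),d(w,c)\}\bigr).$$

**Proof.** Put $\lambda=\beta-1$. From $\beta^2+\beta=4$ we get

$$2-\beta=\lambda\beta/2,\qquad(2-\lambda)\beta/2=2\lambda.\tag{2}$$

Write $a_c=d(u,c)$, $\ \phi_c(w)=\min\{a_c,d(w,c)\}$ and $\rho_c=\mathbb E\phi_c$. Either $y=u$ works, or some node $v$ satisfies

$$a_v>\beta(1+\rho_v).\tag{3}$$

Assume the latter, and let $\sigma=\max\{0,a_v-2\}$. Then $\phi_v\ge\sigma$ always. Since $a_v\le2+\sigma$, (2) and (3) give

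$$0\le\rho_v-\sigma<\frac\lambda\beta\Bigl(\frac\beta2-\sigma\Bigr).\tag{4}$$

In particular, $\sigma\le\rho_v<\beta/2$.

*Step 1: choosing $y$.* Let $B=\{c\in V:a_c>\beta\rho_c\}$, which contains $v$. Choose $p\in B$ with $\rho_p$ least, and set

$$\theta=\beta\rho_p,\qquad h(w)=\lambda\phi_p(w)+(2-\lambda)\phi_v(w).$$

Let $w_0$ be a value of $w$ that minimizes $h$. Then

$$h(w_0)\le\mathbb Eh\le2\rho_v<\beta.\tag{5}$$

Take $y$ at distance $\beta$ from $u$ on a shortest path to $w_0$, so that $d(y,w_0)\le2-\beta$. For $c\notin B$ we have $d(y,c)\le\beta+a_c\le\beta(1+\rho_c)$. Since $2-\beta+2\lambda=\beta$, it remains to prove that

$$d(w_0,c)\le2\lambda+\beta\rho_c\quad\text{for all }c\in B.\tag{6}$$

*Step 2: distances from $w_0$.* We claim that every value of $w$ satisfies

$$\min\{d(w_0,w),\ 2\lambda+\theta\}\le h(w).\tag{7}$$

Call the left side $D$, and put $M=\phi_p(w_0)+\phi_p(w)$ and $R=\phi_v(w_0)+\phi_v(w)$. Thus

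$$h(w_0)+h(w)=\lambda M+(2-\lambda)R.$$

First, $R\ge D$. If either term of $R$ equals $a_v$, then $R>\beta+\beta\rho_v\ge2\lambda+\theta$ by (3). Otherwise $R\ge d(w_0,w)$ by the triangle inequality.

Second, $M\ge\min\{d(w_0,w),\beta\}$. If neither term of $M$ equals $a_p$, this is again the triangle inequality. If exactly one does, it follows because $a_p+d(w',p)\ge d(u,w')\ge\beta$ for every value $w'$. If both do, note that $\rho_p<a_p$, so some value $w'$ has $d(w',p)<a_p$. Then $M=2a_p>a_p+d(w',p)\ge\beta$.

If $M\ge D$, then $2h(w)\ge h(w_0)+h(w)\ge2D$. If $M<D$, then $M\ge\beta>h(w_0)$ by (5), and $R>M$. Hence

$$h(w)\ge\lambda M+(2-\lambda)R-M=R+(1-\lambda)(R-M)\ge D.$$

This proves (7).

*Step 3: averaging.* Define

$$K=(2-\lambda)(\beta/2-\sigma)>0,\qquad Y=h(w)-(2-\lambda)\sigma\ge0.$$

By (2), $h(w)=2\lambda+Y-K$. By (4),

$$\mathbb EY=\lambda\rho_p+(2-\lambda)(\rho_v-\sigma)<\frac\lambda\beta(\theta+K).\tag{8}$$

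Suppose (6) fails for some $c\in B$, and put $\theta'=\min\{a_c,\ d(w_0,c)-2\lambda\}$. Then $\theta'>\beta\rho_c\ge\theta$. We show that every value of $w$ satisfies

$$\phi_c(w)\ge\theta'\Bigl(1-\frac Y{\theta+K}\Bigr).\tag{9}$$

This is trivial if $Y\ge\theta+K$. Otherwise $h(w)<2\lambda+\theta$, so (7) gives $d(w_0,w)\le2\lambda+Y-K$, and therefore $d(w,c)\ge\theta'-(Y-K)$. In this case we also have

$$Y-K\le\frac{\theta Y}{\theta+K}\le\frac{\theta'Y}{\theta+K}.$$

Since $a_c\ge\theta'$ as well, (9) follows.

Taking expectations in (9) and using (8), we obtain $\rho_c>\theta'(1-\lambda/\beta)=\theta'/\beta$. This contradicts $\theta'>\beta\rho_c$. ∎

**Corollary 1.** *For fixed $\alpha>\beta$, $\ \kappa(n,m,\alpha)=O(n)$.*

**Proof.** We may assume $\alpha<2$. Choose $\eta$ with $\beta\le(1-3\eta)\alpha$. If $x$ is a hard point on $e$ with label $(u,s)$, then $\beta g_e\le\alpha\mathbf d(x)$ by Lemma 3(b). We must have $d(u,w_e)\ge\beta s$, since otherwise $\mathbf d(u)\le\beta g_e$ and $u$ would serve $x$.

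Lemma 4, with lengths divided by $s$, now shows that the polytope

$$\operatorname{conv}\{\beta g_e:e\in E(u,s)\}$$

consists of attainable vectors. It serves every point with label $(u,s)$. These $O(n)$ polytopes and the nodes form an $\alpha$-decomposition. ∎

## 5. Covering a Bundle with Spanning Trees

One tree can handle many arcs of a bundle in two situations: when their points $w_e$ are all close to one of them, and when these points are pairwise far apart. The split between the two cases resembles the degree argument of Aingworth et al. (1999). In the second case we give selected arcs a head start in a shortest-path computation, a device related to the shifted distances of Miller, Peng and Xu (2013).

**Lemma 5.** *For a bundle of $M\ge1$ arcs there are at most $2\sqrt M+1$ spanning trees with the following property. For each arc $e$ of the bundle, one of these trees $T$ contains a point $y$ with $\mathbf d^T(y)\le(\sqrt3+3\eta)g_e$.*

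**Proof.** Rescale so that $s=1$. Put $\gamma=\sqrt3-1$ and $\delta=2-\sqrt3$, so that

$$\gamma^2=2\delta,\qquad2\gamma=2-2\delta,\qquad\delta+2\gamma=\sqrt3.$$

Call distinct arcs $e,e'$ of the bundle *neighbors* if $d(w_e,w_{e'})\le2\gamma$.

*An arc and its neighbors need one tree.* Since $d(u,w_e)\le2$, there is a point $y$ with $d(y,u)\le\sqrt3$ and $d(y,w_e)\le\delta$. If $e'$ is $e$ or a neighbor of $e$, then $d(y,w_{e'})\le\sqrt3$, so $\mathbf d(y)\le\sqrt3\,g_{e'}$. Replace $y$ by a spanning tree as in Lemma 2(a).

*A set $S$ with no two neighbors needs one tree.* By Lemma 3(a), no arc occurs in $S$ in both directions. For each $e\in S$, shorten the part between its tail and $w_e$ by $2\delta$. The new length of that part lies between $2\gamma-4\eta$ and $2\gamma-\eta$, and it exceeds $\eta$. Let $T$ be a shortest-path tree rooted at $u$ in the shortened network, and let $\tilde d(c)$ be the shortened distance from $u$ to $c$. We continue to measure $d^T$ with the original lengths. For every $e\in S$,

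$$\tilde d(c)\le\min\{d(u,c),\ 2\gamma+d(w_e,c)\}.\tag{10}$$

Every tail in $S$ has $\tilde d\le\eta$, so its tree path from $u$ contains no arc of $S$. Hence any tree path from $u$ contains at most one arc of $S$, and traverses it from tail to head.

Fix $e\in S$. If $e$ is in $T$, let $y$ be the point of $e$ at original length $\delta$ from its tail. Otherwise let $y=u$. In either case $d^T(y,u)\le\eta+\delta$. For a node $c$, put $\mu=\min\{d(u,c),d(w_e,c)\}$. Then $g_e(c)=1+\mu$ and $\tilde d(c)\le2\gamma+\mu$.

*Case I.* The tree path from $u$ to $c$ contains $e$ or contains no arc of $S$. In the former event $d^T(y,c)\le\tilde d(c)+2\delta-\delta$. So in both events

$$d^T(y,c)\le\eta+\delta+\tilde d(c)\le\eta+\sqrt3+\mu.$$

*Case II.* The path contains some $e'\in S$ other than $e$. Then $\tilde d(c)\ge2\gamma-4\eta+d(w_{e'},c)$. By (10),

$$d(u,c)\ge2\gamma-4\eta,\qquad d(w_{e'},c)\le d(w_e,c)+4\eta.$$

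Since $d(w_e,w_{e'})>2\gamma$, it follows that $\mu\ge\gamma-2\eta$. Thus $2\delta=\gamma^2\le\gamma\mu+2\eta$, and

$$d^T(y,c)\le\eta+\delta+\tilde d(c)+2\delta\le\sqrt3(1+\mu)+3\eta.$$

So $T$ has the required property for every $e\in S$.

To finish, repeatedly remove an arc that has at least $\sqrt M$ remaining neighbors, together with those neighbors. This can happen at most $\sqrt M$ times. Greedy coloring splits the remaining arcs into at most $\sqrt M+1$ sets with no two neighbors. ∎

**Corollary 2.** *For fixed $\alpha>\sqrt3$, $\ \tau(n,m,\alpha)=O(\sqrt{mn})$.*

**Proof.** Assume $\alpha<2$, and choose $\eta$ with $\sqrt3+3\eta\le(1-3\eta)\alpha$. By Lemma 3(b), the trees of Lemma 5 serve all hard points. There are $O(n)$ bundles of total size $O(m)$, so by the Cauchy–Schwarz inequality there are $O(\sqrt{mn})$ such trees. Another $n$ trees serve the remaining points. ∎

## 6. Worst-Case Networks

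If one subproblem serves $x_1,\ldots,x_k$, then by convexity there is a point $y\in G$ with

$$\mathbf d(y)\le\frac\alpha k\sum_{i=1}^k\mathbf d(x_i).\tag{11}$$

We give three networks in which (11) rarely has a solution. The first covers factors near 1.

**Lemma 6.** *Let $N,L\ge1$ be integers and $0\le\varepsilon<1/(12L)$. There is a network with $2N+2L+3$ nodes and $N^2+2N+2L+2$ arcs in which every $(1+\varepsilon)$-decomposition has at least $N^2(L+1)$ members.*

**Proof.** Take sets $U$ and $W$ of $N$ nodes each, and join every node of $U$ to every node of $W$ by a *cross arc* of length 4. Join a node $p$ to all of $U$, and a node $q$ to all of $W$, by arcs of length 1. Add an outer path of length 10 from $p$ to $q$. On it place a node $c_r$ at length $7-r$ from $p$, for each $r\in\{1+j/L:0\le j\le2L\}$.

A point $x$ on a cross arc, at offset $t$ from its end in $U$, satisfies

$$d(x,p)=1+t,\qquad d(x,q)=5-t,\qquad d(x,c_r)=8-|t-r|.$$

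Mark the points with offsets $1+2j/L$, $0\le j\le L$, on every cross arc. We show that no subproblem serves two marked points.

Suppose (11) holds for two marked points with offsets $t$ and $t'$. Let $r=(t+t')/2$, so that $c_r$ is a node. Both $d(y,p)$ and $d(y,q)$ are at most $4(1+\varepsilon)<5$, which forces $y$ onto a cross arc. If its offset is $s$, coordinates $p$ and $q$ of (11) give $|s-r|\le4\varepsilon$.

If $t\ne t'$, coordinate $c_r$ gives $8-4\varepsilon\le(1+\varepsilon)(8-1/L)$. This implies $1/L\le12\varepsilon$, a contradiction.

If $t=t'$, the marked points lie on different arcs. The network is symmetric under exchange of its two sides, so we may assume that these arcs have different ends in $W$. One of these ends, say $w$, is not on the arc containing $y$. Hence

$$d(y,w)=\min\{6-s,\ 4+s\}\ge6-t-4\varepsilon.$$

The marked points are at distances $4-t$ and $6-t$ from $w$. So (11) gives $d(y,w)\le(1+\varepsilon)(5-t)\le5-t+4\varepsilon$. This implies $1\le8\varepsilon$, again a contradiction. ∎

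The second network shows that the constant $\beta$ in Corollary 1 cannot be lowered.

**Lemma 7.** *Let $N\ge3$. There is a network with $4N$ nodes and fewer than $3N^2$ arcs in which, for $1\le\alpha<\beta$, every $\alpha$-decomposition has at least $(\beta-\alpha)^2N^2/4$ members.*

**Proof.** Put $r=\beta/2$, so that $\beta(1+r)=2+r$. The nodes are $u_i,w_i,p_i,q_i$ for $1\le i\le N$. For all $i,j$, join $u_i$ to $w_j$ by a cross arc of length 2, with midpoint $x_{ij}$. For $i\ne j$, join $u_i$ to $p_j$ and $w_i$ to $q_j$ by arcs of length $r$. Note that $d(w_j,q_j)=3r$ and $d(u_i,q_j)=2+r$.

We first claim:

$$\text{if }d(y,q_j)<2+r\text{ for all }j,\ \text{ then }d(y,u_i)>\beta\text{ for all }i.\tag{12}$$

Suppose $y$ is within $\beta$ of some $u_i$. If $y$ lies on an arc at one of the nodes $p_j$, it is at least $2+r$ from every $q_j$. Otherwise it lies on a cross arc $(u_i,w_j)$ at offset $t\le\beta$, and

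$$d(y,q_j)=\min\{t+2+r,\ 2-t+3r\}\ge2+r.$$

This proves (12).

Let $k=\lceil2/(\beta-\alpha)\rceil$. Suppose one subproblem serves $k$ midpoints $x_{ij}$ with distinct indices $j$, and let $y$ satisfy (11). Each $q_l$ is at distance $1+r$ from all but at most one of these midpoints, and within $1+3r$ of that one. Since $\alpha r<1+r$,

$$d(y,q_l)\le\alpha(1+r+2r/k)\le\alpha(1+r)+\alpha r(\beta-\alpha)<\beta(1+r)=2+r.$$

By (12), $y$ is more than $\beta$ from every $u_i$.

If the $k$ midpoints share their index $i$, then (11) gives $d(y,u_i)\le\alpha$, a contradiction. If their indices $i$ are all distinct, then by symmetry $y$ is also more than $\beta$ from every $w_j$. This is impossible too, because every point is within 1 of some $u_i$ or $w_j$.

Consider the bipartite graph of cross arcs whose midpoints a given subproblem serves. By the above and by symmetry, it has maximum degree at most $k-1$ and no matching of size $k$. By König's theorem it has a vertex cover of size at most $k-1$. It therefore has at most $(k-1)^2<4/(\beta-\alpha)^2$ of the $N^2$ cross arcs. ∎

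The third network shows that a linear number of subproblems is needed for every fixed factor below 2.

**Lemma 8.** *Let $1\le\alpha<2$, $\ L=\lceil1/(2-\alpha)\rceil$ and $N\ge2$. There is a network with $2LN$ arcs and at most $2LN$ nodes in which every $\alpha$-decomposition has at least $N$ members.*

**Proof.** Join nodes $p$ and $q$ by $N$ internally disjoint paths, each made of $2L$ arcs of length $1/L$. Suppose one subproblem serves the midpoints of two of these paths. The two paths form a cycle of length 4 on which the midpoints are opposite. By (11), some point $y$ is within $\alpha$ of every node of this cycle.

Let $y$ lie on path $P$, at distance $t$ from $p$. One of the two paths of the cycle differs from $P$, and its point at distance $2-t$ from $p$ is at distance 2 from $y$. Some node of that path is therefore at distance at least $2-1/(2L)>\alpha$ from $y$, a contradiction. ∎

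These examples match the upper bounds of Sections 2 and 4.

**Theorem 1.** *Let $2\le n\le m\le n^2$ and $\beta=(\sqrt{17}-1)/2$.*

*(a) For $0\le\varepsilon\le1/2$, both $\kappa(n,m,1+\varepsilon)$ and $\tau(n,m,1+\varepsilon)$ are $\Theta(m\min\{n,1/\varepsilon\})$, with absolute constants and with $1/0=\infty$.*

*(b) For fixed $1<\alpha<\beta$, $\ \kappa(n,m,\alpha)=\Theta(m)$.*

*(c) For fixed $\beta<\alpha<2$, $\ \kappa(n,m,\alpha)=\Theta(n)$.*

*(d) For $\alpha\ge2$, $\ \kappa(n,m,\alpha)=1$.*

**Proof.** The upper bounds are Lemma 2 and Corollary 1. For the lower bounds we may assume that $n$ is large. Lemma 7 with $N=\lfloor\sqrt m/4\rfloor$ gives (b), and it gives (a) for $1/13<\varepsilon\le1/2$. For $\varepsilon\le1/13$, use Lemma 6 with $N=\lfloor\sqrt m/5\rfloor$ and $L=\lfloor\min\{n/5,\,1/(13\varepsilon)\}\rfloor$. For (c), use Lemma 8 with $N=\lfloor n/(2L)\rfloor$. Each of these networks has at most $n$ nodes and $m$ arcs. ∎

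The theorem can be restated for mixed-integer programming. A *0–1 convex model with factor $\alpha$* consists of convex constraints on $\xi$, on any number of further continuous variables, and on some 0–1 variables. Every feasible $\xi$ must be attainable, and for each $x\in G$ some feasible $\xi$ must satisfy $\xi\le\alpha\mathbf d(x)$.

**Corollary 3.** *The worst-case number of 0–1 variables needed in such a model is $\lceil\log_2\kappa(n,m,\alpha)\rceil$. Up to an additive constant depending on $\alpha$, this is $\log_2mn$ for $\alpha=1$, $\ \log_2m$ for $1<\alpha<\beta$, and $\log_2n$ for $\beta<\alpha<2$.*

**Proof.** Fix the 0–1 variables, project onto $\xi$ and take the closure. Since the set of attainable vectors is closed, this gives a subproblem. A model with $k$ such variables thus yields a decomposition with at most $2^k$ members. Conversely, assign distinct vectors $z_i\in\{0,1\}^k$ to at most $2^k$ subproblems $C_i$. The convex hull of $\bigcup_iC_i\times\{z_i\}$ is a model, because the points of $\{0,1\}^k$ are extreme in the cube. ∎

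## 7. Worst-Case Networks for Spanning Trees

A spanning tree has a restriction that a general subproblem lacks: two disjoint subtrees can be joined by at most one arc. The following network exploits this.

Let $U$ be a set of $N$ nodes, each joined to a node $p$ by an arc of length $h_0$. Let $W=\{1,\ldots,L\}^k$. A *line in direction $j$* consists of the $L$ points of $W$ obtained by fixing all coordinates but the $j$th. For each direction $j$ and each such line, add a *hub* joined to the points of the line by arcs of length $h_j$. Join every $u\in U$ to every $w\in W$ by a cross arc of length 2. On each cross arc mark the point at length $t$ from $u$ and $t'=2-t$ from $w$.

**Lemma 9.** *Let $1\le\alpha<2$, and suppose that*

$$h_0>\alpha-1,\qquad h_1+\cdots+h_k>\alpha-1,\tag{13}$$

$$(\alpha-1)h_0<4-2\alpha t,\tag{14}$$

$$(\alpha-1)h_j<4-2\alpha t'+2(h_1+\cdots+h_{j-1}),\quad j=1,\ldots,k.\tag{15}$$

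*Then every $\alpha$-decomposition of this network into spanning trees has at least $NL/k$ members.*

**Proof.** There are $NL^k$ marked points and $kL^{k-1}$ hubs. It suffices to map the marked points served by a spanning tree $T$ injectively to hubs. Call the components of $T$ that remain after deleting its cross arcs *pieces*.

Let $x$ be the marked point on $(u,w)$, and suppose $\mathbf d^T(y)\le\alpha\mathbf d(x)$. Then $d^T(u,w)\le2\alpha<4$, so the tree path from $u$ to $w$ contains exactly one cross arc. Its other arcs have total length at most $2(\alpha-1)<2h_0$. The path therefore begins with a cross arc $(u,w')$, and $R=d^T(w',w)\le2(\alpha-1)$.

By (14) and (15), both $\alpha t$ and $\alpha t'$ are less than 2. Hence $y$ is interior to $(u,w')$, and its offset $a$ from $u$ satisfies

$$2+R-\alpha t'\le a\le\alpha t.$$

We claim that $p$ lies in the piece of $u$. If not, the tree path from $y$ to $p$ either goes to $w'$ and then traverses another cross arc, or goes to $u$ and then traverses at least two. It ends with an arc of length $h_0$. By (14), its length is at least

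$$4-a+h_0>\alpha(t+h_0)\ge\alpha d(x,p),$$

a contradiction.

For each coordinate $i$ in which $w$ and $w'$ differ, the tree path between them passes a hub of direction $i$, at a cost of $2h_i$. By (13), they must agree in some coordinate. Let $j$ be the first, so that $R\ge2(h_1+\cdots+h_{j-1})$. Let $c$ be the hub of the line through $w$ in direction $j$.

We claim that $c$ lies in the piece of $w'$. If not, the same reasoning and (15) give

$$d^T(y,c)\ge a+2+h_j\ge4+R-\alpha t'+h_j>\alpha(t'+h_j)\ge\alpha d(x,c),$$

again a contradiction.

Map $x$ to $c$. At most one arc of $T$ joins the piece of $p$ to the piece of $c$, so $c$ determines $u$ and $w'$. It then determines $w$, which is the point on the line of $c$ that agrees with $w'$ in coordinate $j$. The map is therefore injective. ∎

**Theorem 2.** *Let $2\le n\le m\le n^2$, and let $\alpha$ be fixed. Then $\tau(n,m,\alpha)=\Theta(m)$ if $1<\alpha<\sqrt3$, and $\tau(n,m,\alpha)=\Theta(\sqrt{mn})$ if $\sqrt3<\alpha\le9/5$.*

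**Proof.** The upper bounds are Lemma 2(b) and Corollary 2. For the lower bounds, assume that $n$ is large.

For $\alpha<\sqrt3$, take $k=1$, $\ t=1$ and $h_0=h_1=\sqrt3-1$. Condition (13) is immediate. Conditions (14) and (15) hold because

$$(\alpha-1)(\sqrt3-1)<4-2\sqrt3<4-2\alpha.$$

With $N=L=\lfloor\sqrt m/4\rfloor$, the network has at most $n$ nodes and $m$ arcs, and it needs $N^2=\Omega(m)$ trees.

For the second range it suffices to treat $\alpha=9/5$. Take $k=2$ and

$$t=0.93,\qquad h_0=0.81,\qquad h_1=0.18,\qquad h_2=0.63.$$

Both parts of (13) read $0.81>0.8$. Condition (14) reads $0.648<0.652$, and (15) reads $0.144<0.148$ and $0.504<0.508$.

Let $N=\lfloor n/4\rfloor$ and $L=\max\{1,\lfloor\sqrt{m/(4n)}\rfloor\}$. The network has $N+1+L^2+2L\le n$ nodes and $NL^2+N+2L^2\le m$ arcs. By Lemma 9 it needs at least $NL/2=\Omega(\sqrt{mn})$ trees. ∎
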